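\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\begin{document}

\title{Overflow and the speed limit of finite-order linear feedback\\ in a long Hayami channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Abstract}

We ask how quickly upstream feedback can regulate a channel without making it overflow. The model is the Hayami equation with celerity $C_0$, diffusivity $D_0$, length $L$ and a linearized weir. Consider the linear time-invariant state feedbacks that have at most $d$ internal states and amplify the largest discharge deviation by at most a factor $M\ge1$. For a fixed dimensionless weir constant, we prove that their best asymptotic decay rate is
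\[
\frac{C_0^2}{4D_0}\left(1+\frac{\kappa+o(1)}{\log\Lambda}\right)
\qquad\text{as}\quad \Lambda=\frac{C_0L}{2D_0\,(d+\log 2M)}\to\infty .
\]
Here $\kappa=16\pi^2T_*/\Gamma(1/4)^4$, and $T_*$ is the length of the longest interval on which the kernel $e^{|t-t'|}|t-t'|^{-1/2}$ is positive semidefinite. Neither term depends on the weir.

\section{Introduction}

A canal regulator should remove a disturbance quickly, and it should keep the water between the banks while doing so. Huo and Malek \cite{HM}, building on the feedforward design of \cite{Rabbani}, stabilize the Hayami model with a downstream weir by backstepping. They end by asking whether the water level stays bounded. It does, by the identity \eqref{eq:level} below. A real bank has a given height, however, so the size of the bound matters. We therefore ask for the largest decay rate that is compatible with a prescribed bound on the transient. \\

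Without such a bound, backstepping and pole placement give parabolic plants any decay rate \cite{KS,Russell}. Quantitative versions estimate the prefactor of a design as its rate grows on a fixed domain \cite{CN,GHMXZ,XXZ}, and Quan and Wang find the order of the optimal prefactor in finite dimensions \cite{QW}. Karafyllis and Krstic design spill-free feedback for a moving tank \cite{KK}. Three results on long domains are closer to our question. Sandstede and Scheel show that, for fixed separated boundary conditions, eigenvalues accumulate on the absolute spectrum as the domain grows \cite{SS}; here that spectrum ends at $-C_0^2/(4D_0)$. Kolb and W\"ubker compute the spectral gap at large drift for one particular nonlocal boundary condition \cite{KW}. For open-loop control with a Dirichlet outlet, Koike and Laheurte show that the threshold time for null control at bounded cost, as the diffusion vanishes, is twice the travel time \cite{KL}. We know of no earlier result that optimizes the rate over all feedback laws of a given order and transient bound in this limit. \\

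We solve that problem to second order for linear time-invariant feedback in a long channel. The gains may be nonlocal and may depend on the length in any way. There are three findings. A static law that never amplifies the discharge can remove the slow mode of the weir and pass the rate $C_0^2/(4D_0)$. The best relative margin beyond that rate is asymptotic to $\kappa/\log\Lambda$. Controller order and the logarithm of the amplification are interchangeable, and a fixed margin requires their sum to grow linearly with the length. \\

We first set up the model and state the theorem. We then construct the controller and estimate its decay rate and transient. Next we prove that no controller in the class does better, and we compare with the backstepping law of \cite{HM}. The facts about the two constants that make up $\kappa$ are proved in the Appendix.

\section{Problem formulation}

\subsection{The physical model}

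The deviations $q$ and $z$ of discharge and level in a channel of width $B_0$ obey
\[
q_t=D_0q_{xx}-C_0q_x,\qquad B_0z_t+q_x=0,\qquad q(L,t)=bz(L,t),
\]
where all constants are positive and the upstream discharge is the input \cite{HM}. We measure distance upstream from the weir in units of $2D_0/C_0$, measure time in units of $4D_0/C_0^2$, and multiply $z$ by $B_0C_0/2$. Two parameters remain,
\[
\ell=\frac{C_0L}{2D_0},\qquad \beta=\frac{2b}{B_0C_0}.
\]
With $X(t)=z(0,t)$, the plant consists of $z_t=q_x$ and the PDE-ODE system
\begin{equation}\label{eq:plant}
q_t=q_{xx}+2q_x\quad(0<x<\ell),\qquad \dot X=q_x(0,t),\qquad q(0,t)=\beta X,\qquad q(\ell,t)=U(t).
\end{equation}
We write $\|\cdot\|$ for the supremum norm on $[0,\ell]$. Define
\[
(\mathcal Zq)(x)=\frac{e^{-2x}}{\beta}q(0)+\int_0^xe^{-2(x-y)}q(y)\,dy,\qquad \bar z=\mathcal Z1\le\frac1\beta+\frac12 .
\]
From \eqref{eq:plant} we get $\partial_t\mathcal Zq=q_x=z_t$. Hence
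\begin{equation}\label{eq:level}
z(\cdot,t)=\mathcal Zq(\cdot,t)+(z_0-\mathcal Zq_0),\qquad |\mathcal Zq|\le\|q\|\,\bar z .
\end{equation}
So the level is bounded whenever the discharge is. The offset $z_0-\mathcal Zq_0$ cannot be influenced by the input, and it vanishes when the data satisfy the linearized momentum balance $q=z_x+2z$. We take it to be zero. Then $\bar z$ is the steady surface profile of a unit discharge.

\subsection{The open loop}

Throughout, $p=s+1=\sigma^2$. The solution of $\phi''+2\phi'=s\phi$ with $\phi(0)=1$ and $\beta\phi'(0)=s$ is
\begin{equation}\label{eq:phi}
\phi_s(x)=e^{-x}\left[\cosh\sigma x+\Big(1+\frac s\beta\Big)\frac{\sinh\sigma x}{\sigma}\right].
\end{equation}
It is entire in $s$, of order at most $1/2$.

System \eqref{eq:plant} is the backward equation of a diffusion with a sticky end at $0$, and we use the following standard facts. For continuous $q_0$ and $U$ there is a unique locally bounded solution, continuous except possibly at the corner $(\ell,0)$. It obeys the maximum principle
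\begin{equation}\label{eq:max}
\|q(\cdot,t)\|\le\max\Big\{\|q_0\|,\ \sup_{[0,t]}|U|\Big\}.
\end{equation}
At $x<\ell$ the input acts by convolution with a probability density, whose Laplace transform is $\phi_s(x)/\phi_s(\ell)$.

For $U=0$ the generator $A$ is self-adjoint in $L^2(e^{2x}dx+\beta^{-1}\delta_0)$. The form of $-A$ is $\int_0^\ell|f'|^2e^{2x}dx$ on $\{f\in H^1:f(\ell)=0\}$. The eigenvalues are simple and are the roots of $\phi_s(\ell)=0$. We write them as $-1-\lambda_n$, with $\lambda_n$ increasing. Imposing the single further constraint $f(0)=0$ gives the Dirichlet problem, so the min-max principle yields
\begin{equation}\label{eq:interlace}
-(1-\beta)_+^2\le\lambda_1\le(\pi/\ell)^2\le\lambda_2\le(2\pi/\ell)^2\le\lambda_3\le\cdots .
\end{equation}
For the first inequality, note that a root $\sigma>0$ satisfies $\beta\sigma\coth\sigma\ell=1-\beta-\sigma^2$, which forces $\sigma<1-\beta$. When $\beta<1$ this root is the slow mode of the weir. Its rate tends to $\beta(2-\beta)$ as $\ell\to\infty$.

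\subsection{The control objective}

A \emph{controller of order $d$} is a law
\begin{equation}\label{eq:ctrl}
U=v^\top\xi+\int q\,d\nu_0,\qquad \dot\xi=E\xi+\int q\,d\nu_1,\qquad \xi(t)\in\mathbb R^d .
\end{equation}
Here $E$ and $v$ are constant and real, and $\nu_0,\nu_1$ are finite measures on $[0,\ell)$ with values in $\mathbb R$ and $\mathbb R^d$. The class contains static backstepping laws ($d=0$), PI laws on level gauges, and finite-dimensional observer-based laws that measure level or discharge. The closed loop is well posed, since it reduces to a Volterra equation for $U$ with a locally integrable kernel. We attach three numbers to a controller.
\begin{itemize}
\item Its \emph{rate} is the supremum of all $\omega$ such that $\|q(\cdot,t)\|+|\xi(t)|=O(e^{-\omega t})$ for every initial state. The implied constant is not restricted.
\item Its \emph{peak factor} $\mathcal M$ is the supremum of $\|q(\cdot,t)\|$ over $t\ge0$ and continuous $q_0$ with $\|q_0\|\le1$, where $\xi(0)=0$.
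\item Its \emph{gate level factor} $\mathcal M'$ is the supremum of $|z(\ell,t)|/\bar z(\ell)$ over $t\ge0$ and smooth $q_0$ with $\|q_0\|\le1$ and $q_0(\ell)=U(0)$, where $\xi(0)=0$.
\end{itemize}
By \eqref{eq:level}, $\mathcal M'\le\mathcal M$. If $\mathcal M=1$, the surface never leaves the band between the steady profiles of the discharges $\pm\|q_0\|$. A channel that can carry the largest initial discharge in steady state then never overflows.

Let $\omega^*(\ell,M,d)$ be the supremum of the rates of the controllers of order at most $d$ with $\mathcal M\le M$. Define
\[
\mathcal Q(\varphi)=\iint\frac{e^{|t-t'|}}{\sqrt{|t-t'|}}\,\varphi(t)\overline{\varphi(t')}\,dt\,dt',\qquad
T_*=\sup\{T:\mathcal Q\ge0\text{ on }L^2(0,T)\},
\]
\[
\kappa_0=\frac{\Gamma(1/4)^4}{16\pi^2},\qquad \kappa=\frac{T_*}{\kappa_0},\qquad m=d+\log 2M,\qquad \Lambda=\frac{\ell}{m}.
\]
The Appendix shows that $1\le T_*<2.1$, so $0.91<\kappa<1.92$.

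\begin{theorem}\label{thm}
Fix $\beta>0$ and $\theta>0$. There is $\Lambda_0=\Lambda_0(\beta,\theta)$ such that the following hold for all $\ell>0$, $M\ge1$ and integers $d\ge0$ with $\Lambda\ge\Lambda_0$.
\begin{enumerate}
\item[(a)] If $\theta<\kappa$, some controller of order at most $d$ with $\mathcal M\le M$ has rate at least $1+\theta/\log\Lambda$.
\item[(b)] If $\theta>\kappa$, every controller of order at most $d$ with $\mathcal M'\le M$ has rate less than $1+\theta/\log\Lambda$.
\end{enumerate}
In particular, $\omega^*(\ell,M,d)=1+(\kappa+o(1))/\log\Lambda$ as $\Lambda\to\infty$.
\end{theorem}

Part (a) bounds the discharge and the level everywhere, for all continuous data. Part (b) assumes only a bound on the level at one point, for smooth compatible data. Every notion of overflow between these two therefore gives the same asymptotics.

\subsection{Two tools}

Both halves of the proof use the lens
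\[
\Omega=\{\sigma^2:|\Re\sigma|<1,\ |\Im\sigma|<1\}=\{p:|\Re p|<1-(\Im p)^2/4\}.
\]
It is convex, symmetric in both axes, and contained in $|p|\le2$. Put $\Omega_+=\Omega\cap\{\Re p>0\}$, and let $h(p)$ be the harmonic measure in $\Omega_+$ of its curved side. The two-constants theorem \cite{Ransford} says the following. If $g$ is holomorphic in $\Omega_+$ and continuous on its closure, with $|g|\le1$ on the flat side and $|g|\le B$ on the curved side, then $|g|\le B^{h}$. We show in the Appendix that
\begin{equation}\label{eq:h}
h(p)=\kappa_0\Re p+O(|p|^3)\qquad(p\to0).
\end{equation}

The constant $T_*$ enters through the following pair of dual statements, also proved in the Appendix. They are in the spirit of Krein's extension problem for positive definite functions.

\begin{lemma}\label{lem:pos}
Let $T>0$.
\begin{enumerate}
\item[(i)] Let $P$ be holomorphic with $\Re P\ge0$ on $\Re\zeta>-1$. Suppose that $|P(\zeta)-\zeta^{-1/2}|\le C|\zeta|^3e^{-T\Re\zeta}$ for $\Re\zeta\ge1$. Then $T\le T_*$.
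\item[(ii)] Let $g\not\equiv0$ be entire, real on $\mathbb R$, and of exponential type at most $T<T_*$. Suppose that $\Re g\ge0$ on $\Re\zeta\ge1$. Then $\int_0^\infty g(\zeta)\zeta^{-1/2}d\zeta\in(0,+\infty]$.
\end{enumerate}
\end{lemma}

From now on
\[
\delta=\theta/\log\Lambda ,
\]
and limits are taken as $\Lambda\to\infty$. Since $\ell\ge\Lambda\log2$, we have $\delta\to0$ and $\ell\delta^j\to\infty$ for every $j$. The constants $c,C>0$ depend only on $\beta$ and $\theta$, unless a subscript says otherwise. We call a holomorphic function \emph{real} if it is real on the real axis.

\section{Controller design}

We shall move a number of eigenvalues proportional to $\ell$ into $\Re s\le-1-\delta$. Moving only the slowest ones would in general need a large gain. We move faster ones as well, so that the characteristic function hardly changes on a contour that surrounds them all.

Let $\theta<\kappa$, and fix radii
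\[
\max\{1/2,\ (1-\beta)_+^2,\ \theta/\kappa\}<r<r_1<r_2<r_3<r_4<1 .
\]
Then $T=\kappa_0\theta/r<T_*$. Let $N$ be the largest even integer with $N\le\ell/(2\pi)$. By \eqref{eq:interlace}, $\lambda_1,\dots,\lambda_N\in r\Omega$. Put
\[
K=\overline{r_1\Omega}\cap\{\Re\lambda\ge\delta\},
\]
and write $\partial^+K$ for the closed upper half of its boundary. Let $\mathcal H$ be the space of bounded real holomorphic functions on $r_2\Omega$, with the supremum norm.

\subsection{Moving the eigenvalues}

We first allow the new eigenvalues to form a continuous distribution.

\begin{lemma}\label{lem:move}
Let $\eta>0$. For large $\Lambda$ there is a positive measure $\mu_1$ on $\partial^+K$, of mass $N/2$, such that
\[
\Big|\int\Re f\,d\mu_1-\sum_{n\le N/2}f(\lambda_n)\Big|\le\eta m\|f\|_{\mathcal H}\qquad(f\in\mathcal H).
\]
\end{lemma}

\begin{proof}
Suppose this fails along a sequence with $\Lambda\to\infty$. The positive measures of mass $N/2$ form a weak-$*$ compact convex set. By the minimax theorem \cite{Sion} there is $f$ in the unit ball of $\mathcal H$ with $\frac N2\min_{\partial^+K}\Re f-\sum_{n\le N/2}f(\lambda_n)>\eta m$. After subtracting this minimum from $f$, we have
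\begin{equation}\label{eq:dual}
\|f\|_{\mathcal H}\le2,\qquad \Re f\ge0\text{ on }K,\qquad \sum_{n\le N/2}f(\lambda_n)<-\eta m .
\end{equation}
The function $f$ is not constant, so $a=f(2\delta)\in(0,2]$.

We begin with the growth of $f$. Inside $K$ the Schwarz lemma gives $|f'/f|\le2/\operatorname{dist}(\cdot,\partial K)$. For $p\in\overline{r\Omega_+}$, the distance from $2\delta+p$ to $\partial K$ is at least $c(\delta+\Re p)$. We integrate along the segments from $0$ to $|p|/4$ and from $|p|/4$ to $p$. This gives an integer $k$, independent of $\Lambda$, with
\begin{equation}\label{eq:right}
|f(2\delta+p)|\le a(1+|p|/\delta)^k,\qquad p\in\overline{r\Omega_+}.
\end{equation}
The function $f(2\delta-p)/\big(2^ka(1+p/\delta)^k\big)$ is therefore bounded by $1$ on the flat side of $r\Omega_+$. It is bounded by $2/a$ on the curved side. Hence
\begin{equation}\label{eq:left}
|f(2\delta-p)|\le2^ka(1+|p|/\delta)^k(2/a)^{h(p/r)},\qquad p\in r\Omega_+ .
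\end{equation}

Next we remove the weir mode. By \eqref{eq:interlace} and the choice of $r$, we have $h((2\delta-\lambda_1)/r)\le h_0$ for a fixed $h_0\in(0,1)$. Then \eqref{eq:left} and Young's inequality give
\[
|f(\lambda_1)|\le C\delta^{-k}a^{1-h_0}\le\tfrac12\eta\log2+C_\eta\,\delta^{-k/(1-h_0)}a .
\]
Set $g(\zeta)=f(\delta\zeta)/a$. Dividing the last inequality of \eqref{eq:dual} by $a\ell\sqrt\delta$ and using $m\ge\log2$, we get
\begin{equation}\label{eq:sum}
\frac1{\ell\sqrt\delta}\sum_{n=2}^{N/2}g(\lambda_n/\delta)\le-\frac{\eta}{2a\Lambda\sqrt\delta}+o(1).
\end{equation}

This bounds $a$ from below. The terms with $\lambda_n\ge\delta$ are nonnegative. There are at most $\ell\sqrt\delta/\pi$ other terms, and each is at least $-C(2/a)^{C\delta}$ by \eqref{eq:left} and \eqref{eq:h}. Thus $(2/a)^{1-C\delta}\le C_\eta\Lambda$, and so
\[
\limsup\,\delta\log(2/a)\le\theta .
\]
By \eqref{eq:right}, \eqref{eq:left} and \eqref{eq:h}, a subsequence of the functions $g$ now converges locally uniformly to a real entire function $g_\infty$ with
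\[
|g_\infty(\zeta)|\le2^k(1+|\zeta-2|)^ke^{T(2-\Re\zeta)_+},\qquad g_\infty(2)=1,\qquad \Re g_\infty\ge0\text{ on }\Re\zeta\ge1 .
\]
Fix $Y>1$ and drop from \eqref{eq:sum} the nonnegative terms with $\lambda_n>Y^2\delta$. By \eqref{eq:interlace}, what remains is $1/\pi$ times a Riemann sum in the variable $u=\sqrt{\lambda/\delta}$, with mesh $\pi/(\ell\sqrt\delta)\to0$. Hence $\int_0^Yg_\infty(u^2)\,du\le0$ for every $Y>1$. This contradicts Lemma \ref{lem:pos}(ii).
\end{proof}

To turn a measure into a list of eigenvalues we replace pieces of it by their centroids, a familiar device in logarithmic potential theory \cite{Totik}.

\begin{lemma}\label{lem:atoms}
Let $K'\subset\overline\Omega$ be a convex body symmetric in the real axis. Let $\mu$ be a positive measure on $\partial^+K'$ whose mass is an even integer $2j$, and suppose that every open subarc of length $l$ has mass greater than $2$. Then there are $w_1,\dots,w_j\in K'$ such that
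\[
\Big|\sum_{i=1}^j\big(f(w_i)+f(\bar w_i)\big)-\int\Re f\,d\mu\Big|\le Cl\max_{K'}|f''|
\]
for every real $f$ holomorphic near $K'$.
\end{lemma}

\begin{proof}
Cut $\mu$ into consecutive pieces $\mu^i$ of mass $2$, splitting atoms if needed. They lie on arcs with disjoint interiors and lengths $l_i\le l$. Let $w_i\in K'$ be the centroid of $\mu^i$. Taylor's formula gives $|\int f\,d\mu^i-2f(w_i)|\le l_i^2\max_{K'}|f''|$. Take real parts and sum.
\end{proof}

For large $\Lambda$, the $\lambda_n$ with $N/2<n\le N$ lie in $[1/20,1/4]$. Let $\mu_2$ be the sum of the harmonic measures of $K$ at these points, folded onto $\partial^+K$ by conjugation. Then $\int\Re f\,d\mu_2=\sum_{N/2<n\le N}f(\lambda_n)$ for $f\in\mathcal H$. The sets $K$ are convex, uniformly bounded, and contain a fixed neighborhood of $[1/20,1/4]$. They are thus uniformly Lipschitz, and every arc of length $l$ has $\mu_2$-mass at least $c_lN$.

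Since $N\to\infty$, Lemma \ref{lem:atoms} applies to $\mu_1+\mu_2$ with $l$ as small as we wish. For every $\eta>0$ and all large $\Lambda$ we obtain a conjugation-invariant list $\lambda_1',\dots,\lambda_N'\in K$ such that
\begin{equation}\label{eq:L}
\mathcal Lf:=\sum_{n\le N}\big(f(\lambda_n')-f(\lambda_n)\big)\qquad\text{satisfies}\qquad|\mathcal Lf|\le2\eta m\|f\|_{\mathcal H}.
\end{equation}

\subsection{Using the controller states}

The error in \eqref{eq:L} is proportional to $d+\log2M$. We now cancel the part proportional to $d$ with the poles of the controller.

\begin{lemma}\label{lem:R}
Let $\varepsilon>0$. For large $\Lambda$ there are $d'\le d$ and conjugation-invariant lists $\lambda_j'\in K$ and $\alpha_j\in\overline{r_3\Omega}$, $1\le j\le N+d'$, with the following properties. The $\alpha_j$ are distinct, $\alpha_j=\lambda_j$ for $j\le N$, and
\begin{equation}\label{eq:R}
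R(p)=\prod_{j=1}^{N+d'}\frac{p+\lambda_j'}{p+\alpha_j}\qquad\text{satisfies}\qquad|R(p)^{\pm1}-1|\le(2M)^\varepsilon-1\quad\text{on }\partial(r_4\Omega).
\end{equation}
\end{lemma}

\begin{proof}
For $p\in\partial(r_4\Omega)$, the principal branch of $\lambda\mapsto\log(1+\lambda/p)$ is holomorphic in $r_4\Omega$, because $\Omega$ is convex and symmetric. Write it as $f_1+if_2$ with $f_1,f_2$ real. These functions and their second derivatives are bounded on $\overline{r_3\Omega}$, uniformly in $p$. It suffices to arrange that
\begin{equation}\label{eq:goal}
\Big|\sum_j\big(f(\lambda_j')-f(\alpha_j)\big)\Big|\le\frac\varepsilon4\log2M,\qquad f=f_1,f_2 .
\end{equation}
This leaves room to make the $\alpha_j$ distinct by a small perturbation of the pairs with $j>N$. We shall choose $d_0\ge3$ depending on $\varepsilon$, and then $\eta$ depending on $d_0$ and $\varepsilon$.

If $d\le d_0\log2M$, take $d'=0$. Then \eqref{eq:goal} follows from \eqref{eq:L} when $\eta$ is small.

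If $d>d_0\log2M$, take $d'=2\lfloor d/2\rfloor$, so that $m\le4d'$. Let $\varpi$ be the folded harmonic measure of $r_3\Omega$ at the point $1/4$. For real $f$ holomorphic near $\overline{r_3\Omega}$, the Schwarz integral formula gives $\|f\|_{\mathcal H}\le C\int|\Re f|\,d\varpi$. By \eqref{eq:L} and the Hahn--Banach theorem,
\[
\mathcal Lf=\int(\Re f)\,\psi\,d\varpi\qquad\text{for some real-valued }\psi\text{ with }|\psi|\le C\eta m .
\]
For small $\eta$ we have $|\psi|\le d'/2$. As $\mathcal L1=0$, the measure $(d'+\psi)\varpi\ge d'\varpi/2$ has mass $d'$. Lemma \ref{lem:atoms} applies to it with a length $l$ that tends to $0$ as $d_0\to\infty$. It gives points $\alpha_{N+1},\dots,\alpha_{N+d'}$ with
\[
\Big|\sum_{j>N}f(\alpha_j)-d'f(1/4)-\mathcal Lf\Big|\le Cl,\qquad f=f_1,f_2 .
\]
Put $\lambda_j'=1/4$ for $j>N$. Then \eqref{eq:goal} holds when $d_0$ is large.
\end{proof}

\subsection{The control law}

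Expand $1-R(p)=\sum_jc_j/(p+\alpha_j)$, and define
\[
\gamma_p(y)=e^{-y}\frac{\sinh(y\sqrt p)}{\sqrt p},\qquad \gamma=\sum_jc_j\gamma_{-\alpha_j}.
\]
The controller is
\begin{align}
U&=\gamma(\ell)X+\int_0^\ell\gamma(\ell-x)q(x,t)\,dx+\sum_{j>N}c_j\xi_j,\label{eq:law1}\\
\dot\xi_j&=-(1+\alpha_j)\xi_j+\phi_{-1-\alpha_j}(\ell)\,q(0,t),\qquad N<j\le N+d' .\label{eq:law2}
\end{align}
The $\xi_j$ come in conjugate pairs, so this is a real controller of order $d'$. Its static part has the same form as the law in \cite{HM}, with a different kernel. Its dynamic part filters the discharge over the weir.

\section{Stability analysis}

We now prove Theorem \ref{thm}(a). Put
\[
I_p[q]=\beta^{-1}\gamma_p(\ell)q(0)+\int_0^\ell\gamma_p(\ell-x)q(x)\,dx .
\]
We have $\gamma_p''+2\gamma_p'=s\gamma_p$, $\gamma_p(0)=0$, $\gamma_p'(0)=1$ and $\gamma_p'+(2+s/\beta)\gamma_p=\phi_s$. Two integrations by parts then give, along \eqref{eq:plant},
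\[
\frac d{dt}I_p[q]=sI_p[q]+U-\phi_s(\ell)\,q(0,t).
\]
Let $a_j=I_{-\alpha_j}[q]+\xi_j$, where $\xi_j=0$ for $j\le N$. Since $\phi_{-1-\lambda_j}(\ell)=0$, the closed loop satisfies
\begin{equation}\label{eq:modal}
\dot a_j=-(1+\alpha_j)a_j+U,\qquad U=\sum_jc_ja_j,\qquad 1\le j\le N+d' .
\end{equation}

We treat the rate first. The characteristic polynomial of \eqref{eq:modal} is $R(p)\prod_j(p+\alpha_j)=\prod_j(s+1+\lambda_j')$. So $a_j$, $U$ and $\dot U$ are $O(e^{-\omega t})$ for every $\omega<1+\delta$. The function $w=q-U$ solves $w_t=Aw-\dot U$. For $n\le N$, the function $\gamma_{-\lambda_n}(\ell-x)$ is a nonzero multiple of $e^{2x}\phi_{-1-\lambda_n}(x)$. Thus $a_n$ is a nonzero multiple of the $n$th modal coefficient of $q$, and the first $N$ modes of $w$ are $O(e^{-\omega t})$.

On the orthogonal complement of these modes, $A\le-1-\lambda_{N+1}\le-6/5$ for large $\Lambda$. Duhamel's formula bounds that component by $O(e^{-\omega t})$ in the form norm, and hence uniformly in $x$. Therefore $q$ and $\xi_j=a_j-I_{-\alpha_j}[q]$ are $O(e^{-\omega t})$. The rate is at least $1+\delta$. \\

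We turn to the transient. Let $\xi(0)=0$ and $\|q_0\|\le1$. The Laplace transform of \eqref{eq:modal} is $R(p)\hat U=\sum_jc_ja_j(0)/(p+\alpha_j)$. By the residue theorem, $U=U_0+G*U_0$, where
\begin{align*}
U_0(t)&=\frac1{2\pi i}\oint_{\partial(r_4\Omega)}\big(1-R(p)\big)\,I_p[q_0]\,e^{(p-1)t}\,dp,\\
G(t)&=\frac1{2\pi i}\oint_{\partial(r_4\Omega)}\big(R(p)^{-1}-1\big)\,e^{(p-1)t}\,dp .
\end{align*}
On the contour, $\Re p\le r_4<1$ and $|\gamma_p(y)|\le ye^{-(1-\sqrt{r_4})y}$. So $|I_p[q_0]|\le C$, independently of $\ell$. By \eqref{eq:R}, both $\sup|U_0|$ and $\|G\|_{L^1(0,\infty)}$ are at most $C((2M)^\varepsilon-1)$, where $C\ge1$ does not depend on $\varepsilon$. For $\varepsilon\le1/2$ it follows that
\[
\sup_t|U(t)|\le C^2\big((2M)^{2\varepsilon}-1\big)\le4C^2\varepsilon M .
\]
We choose $\varepsilon=1/(4C^2)$. The maximum principle \eqref{eq:max} gives $\mathcal M\le M$, which proves part (a).

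\section{Optimality}

We now prove Theorem \ref{thm}(b). Let $\theta>\kappa$, and choose a new radius $r>1$ with $T=\kappa_0\theta/r>T_*$. Suppose that, along a sequence with $\Lambda\to\infty$, there are controllers of order at most $d$ with $\mathcal M'\le M$ and rate at least $1+\delta$.

\subsection{The characteristic function}

For the controller \eqref{eq:ctrl}, define
\[
\mathcal B_sf=\det\begin{pmatrix}sI-E&-\int f\,d\nu_1\\-v^\top&f(\ell)-\int f\,d\nu_0\end{pmatrix},\qquad F(s)=\mathcal B_s\phi_s .
\]
The expression $\mathcal B_sf$ is linear in $f$, and is a polynomial of degree at most $d$ in $s$. The function $F$ is real and entire, of order at most $1/2$. If $F(s)=0$, a null vector of the matrix gives a nonzero closed-loop solution proportional to $e^{st}$. Hence
\begin{equation}\label{eq:zeros}
\text{every zero of $F$ lies in }\Re s\le-1-\delta .
\end{equation}
Put
\[
H(\sigma)=F(\sigma^2-1)e^{-(\sigma-1)\ell},\qquad H_*=\max_{[2,3]}|H|>0 .
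\]
We use the bound on the level to estimate $H$ on the line $\Re\sigma=1$.

Fix $\sigma\ne1$ on this line, and let $s'=\sigma^2-1$. Then $|\Im s'|=2|\sigma-1|$, and \eqref{eq:phi} gives $\|\phi_{s'}\|\le C|\sigma|$. Choose $\vartheta$ with $|\vartheta|=1$ so that $\vartheta\big(\phi_{s'}(\ell)-\int\phi_{s'}\,d\nu_0\big)$ is real. Start the closed loop from $q_0=\Im(\vartheta\phi_{s'})$ and $\xi(0)=0$. This datum is smooth and satisfies $q_0(\ell)=U(0)$.

Now let $s\in[3,8]$ be an independent real variable. The Laplace transform $\hat q$ of the solution at $s$ satisfies
\[
s\hat q-\hat q''-2\hat q'=q_0,\qquad s\hat q(0)-\beta\hat q'(0)=q_0(0),\qquad \mathcal B_s\hat q=0 .
\]
Its value is therefore
\begin{equation}\label{eq:laplace}
\hat q=\Im\frac{\vartheta\phi_{s'}}{s-s'}-\frac{\Pi(s)}{|s-s'|^2F(s)}\,\phi_s,\qquad
\Pi(s)=\frac{\vartheta(s-\overline{s'})\mathcal B_s\phi_{s'}-\bar\vartheta(s-s')\mathcal B_s\phi_{\overline{s'}}}{2i}.
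\end{equation}
Here $\Pi$ is a polynomial of degree at most $d+1$, and $\Pi(s')=\vartheta F(s')\Im s'$.

Apply the average $\mathcal Af=(\mathcal Zf)(\ell)/\bar z(\ell)$ to \eqref{eq:laplace}. We have $|\mathcal Af|\le\|f\|$, and $\mathcal M'\le M$ gives $|\mathcal A\hat q|\le M\|\phi_{s'}\|/s$. Also $\phi_s(x)\ge\frac12e^{(\sqrt{s+1}-1)x}$, so $\mathcal A\phi_s\ge ce^{(\sqrt{s+1}-1)\ell}$ for $\ell\ge1$. Since $|s-s'|\le10|\sigma|^2$, we find
\[
\max_{[3,8]}|\Pi|\le CM|\sigma|^5H_* .
\]
Bernstein's inequality for the growth of a polynomial off an interval gives $|\Pi(s')|\le(C|\sigma|^2)^{d+1}\max_{[3,8]}|\Pi|$. Moreover $|\Pi(s')|=2|\sigma-1||H(\sigma)|$. So, for a suitable constant $C$,
\[
J(\sigma)=\frac{(\sigma-1)H(\sigma)}{C^{d+1}MH_*\,\sigma^{2d+7}}
\]
satisfies $|J|\le1$ on $\Re\sigma=1$. By \eqref{eq:phi}, $J$ is bounded on $\Re\sigma\ge1$ by some constant depending on the controller. Hence $|J|\le1$ on this whole half-plane. At some point of $[2,3]$ we also have $|J|\ge e^{-Cm}$.

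Let $S=\{\sqrt r(1+it):|t|\le1\}$, and fix a closed disc in $\Re\sigma>1$ that contains $S\cup[2,3]$ in its interior. By the Poisson--Jensen formula in this disc and in a slightly larger one, $J$ has at most $Cm$ zeros in the disc, and $\log|J|$ has $L^1$ norm at most $Cm$ on its boundary. On $S$ we have $\Re\sigma^2\ge0$, so by \eqref{eq:zeros} these zeros are at distance at least $c\delta$ from $S$. Differentiating the Poisson--Jensen formula gives $|J'/J|\le Cm/\delta$ on $S$. Since $d+1\le Cm$, we conclude that
\begin{equation}\label{eq:logder}
|H'/H|\le Cm/\delta\qquad\text{on }S .
\end{equation}

\subsection{Passing to the limit}

Define
\[
P(\zeta)=\frac{2\sqrt\delta}{\ell}\,\frac{F'}{F}(\delta\zeta-1).
\]
With $\sigma=\sqrt{\delta\zeta}$ we have $\sqrt\zeta\,P(\zeta)-1=H'(\sigma)/(\ell H(\sigma))$. The segment $S$ corresponds to the curved side of $(r/\delta)\Omega_+$. On that side, \eqref{eq:logder} gives
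\begin{equation}\label{eq:small}
|\sqrt\zeta\,P(\zeta)-1|\le C/(\delta\Lambda)\to0 .
\end{equation}
In particular $P\not\equiv0$. By Hadamard's theorem, $F'/F=\sum_n(s-s_n)^{-1}$, summed over the zeros of $F$. So \eqref{eq:zeros} implies $\Re P>0$ on $\Re\zeta>-1$.

Put $a=\max\{1,P(0)\}$. The Schwarz lemma gives $|P(\zeta)|\le a|\zeta+2|^2$ for $\Re\zeta\ge0$. Thus $(\sqrt\zeta P-1)/\big(a(\zeta+2)^3\big)$ is bounded by $1$ there. The two-constants theorem and \eqref{eq:small} give
\[
\frac{|\sqrt\zeta\,P(\zeta)-1|}{a|\zeta+2|^3}\le\Big(\frac C{\delta\Lambda}\Big)^{h(\delta\zeta/r)}\longrightarrow e^{-T\Re\zeta},\qquad\Re\zeta>0 ,
\]
where the limit follows from \eqref{eq:h} and $\delta\log\Lambda=\theta$.

Along a subsequence, $1/a\to\tau\in[0,1]$, and $P/a\to P_\infty$ locally uniformly on $\Re\zeta>-1$. Then $\Re P_\infty\ge0$ and
\[
|\sqrt\zeta\,P_\infty(\zeta)-\tau|\le|\zeta+2|^3e^{-T\Re\zeta},\qquad\Re\zeta>0 .
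\]
If $\tau=0$, then $P_\infty(0)=1$. Harnack's inequality gives $P_\infty(\zeta)\ge1/(1+\zeta)$ for $\zeta>0$, which is incompatible with exponential decay. Hence $\tau>0$. Lemma \ref{lem:pos}(i), applied to $P_\infty/\tau$, gives $T\le T_*$. This contradiction proves part (b), and with it Theorem \ref{thm}.

\section{Comparison with backstepping}

In our variables, the transformation of \cite{HM} maps \eqref{eq:plant} to
\[
\dot X=-\lambda X+w_x(0,t),\qquad w_t=w_{xx}+2w_x,\qquad w(0,t)=0 .
\]
The feedback imposes $w(\ell,t)=0$, so its rate is at most the design parameter $\lambda$. The steady state $q\equiv1$, $X=1/\beta$ is mapped to the steady state $w(x)=\lambda(1-e^{-2x})/(2\beta)$. Started from $q_0\equiv1$, the law therefore commands $U(0)=1-w(\ell)$. If its peak factor is at most $M$, then
\[
\lambda\le\frac{2\beta(M+1)}{1-e^{-2\ell}} .
\]

The values $b=1$, $B_0=7$, $C_0=20$ used in \cite{HM} give $\beta=1/70$. For $M=1$ and $\ell\to\infty$, the rate of that law is then at most $2/35+o(1)$. The static law \eqref{eq:law1} has peak factor $1$ and rate above $1$ in a sufficiently long channel, so it is more than $17$ times faster. The channel simulated in \cite{HM} has $\ell\approx5.6$, and we do not claim that this length lies in the asymptotic range.

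\section{Conclusions}

In a long Hayami channel, linear time-invariant feedback of bounded order and bounded peak factor can pass the rate $C_0^2/(4D_0)$ whatever the weir, but only by the fraction $(\kappa+o(1))/\log\ell$. By Theorem \ref{thm}(b), passing it by a fixed fraction $\delta$ requires
\[
d+\log2M\ge\ell\,\min\{\Lambda_0^{-1},\,e^{-\theta/\delta}\}\qquad\text{for every }\theta>\kappa .
\]
Either the order grows linearly with the length, or the worst excursion of the level grows exponentially.

Time invariance is essential. A time-varying law can hold $U=0$ until the state is small and then switch on any pole placement, which gives any rate with peak factor $1$. Our proofs use compactness, so they give no value for $\Lambda_0$. The optimal rate for a given finite length remains open, and we do not know a closed form for $T_*$.

\section{Appendix}

\subsection{The harmonic measure}

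The Schwarz--Christoffel map $\sigma=r_0\int_0^w(1+u^4)^{-1/2}du$ sends the unit disc onto the square $|\Re\sigma|,|\Im\sigma|<1$ when
\[
\frac1{r_0}=\int_0^1\frac{du}{\sqrt{1+u^4}}=\frac{\Gamma(1/4)^2}{8\sqrt\pi}.
\]
The bounded harmonic function $\frac4\pi\Re\arctan(w^2)$ equals $1$ on the vertical sides of the square and $0$ on its diagonals. On the right-hand triangle it is therefore $h(\sigma^2)$. Since $w^2=p/r_0^2+O(|p|^3)$ and $4/(\pi r_0^2)=\kappa_0$, this proves \eqref{eq:h}.

\subsection{Proof of Lemma \ref{lem:pos}}

(i) Let $\varphi\in C_c^\infty(0,T)$ be real-valued. Its autocorrelation $\rho(t)=\int\varphi(t+t')\varphi(t')\,dt'$ is supported in $[-T',T']$ for some $T'<T$. Put $\Phi(\zeta)=\int\rho(t)e^{(\zeta+1)t}dt$. Then $\Phi\ge0$ on $\Re\zeta=-1$, and $|\Phi(\zeta)|\le C_{\varphi,j}(1+|\zeta|)^{-j}e^{T'\Re\zeta}$ for $\Re\zeta\ge-1$ and every $j$.

For $\eta>0$, the integral $\frac1{2\pi i}\int P(\zeta+\eta)\Phi(\zeta)\,d\zeta$ over $\Re\zeta=-1$ has nonnegative real part. The function $P(\cdot+\eta)$ grows at most polynomially on $\Re\zeta\ge-1$, so we may shift the line to $\Re\zeta=1$ and then let $\eta\to0$. The contribution of $P-\zeta^{-1/2}$ vanishes, as one sees by shifting the line to $+\infty$. Using $\zeta^{-1/2}=\int_0^\infty(\pi t)^{-1/2}e^{-\zeta t}dt$, we obtain
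\[
0\le\frac1{2\pi i}\int_{\Re\zeta=1}\zeta^{-1/2}\Phi(\zeta)\,d\zeta=\int_0^\infty\frac{\rho(t)e^t}{\sqrt{\pi t}}\,dt=\frac{\mathcal Q(\varphi)}{2\sqrt\pi}.
\]
The form $\mathcal Q$ is bounded on $L^2(0,T)$ and has a real symmetric kernel. Hence $T\le T_*$. \\

(ii) We first show that the integral is nonnegative. The function $W(y)=\frac12\big(g(1+iy)+g(1-iy)\big)$ is even, entire of type at most $T$, and nonnegative on $\mathbb R$. The Herglotz representation reads
\[
g(1+x)=\mu x+\frac1\pi\int_{\mathbb R}\frac{xW(y)}{x^2+y^2}\,dy\qquad(x>0),\qquad\mu\ge0 .
\]
If $\mu>0$, the integral in the lemma is $+\infty$. So assume $\mu=0$.

Let $0<2\eta<T_*-T$. The function $W_\eta(y)=W(y)\big(\sin(\eta y)/(\eta y)\big)^2$ is nonnegative, integrable, and of type at most $T+2\eta$. The Fej\'er--Riesz--Akhiezer factorization and the Paley--Wiener theorem \cite{Boas} give $W_\eta(y)=|\int\varphi(t)e^{-iyt}dt|^2$ for some $\varphi\in L^2(0,T+2\eta)$. Define
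\[
\rho(t)=\frac1\pi\int W_\eta(y)e^{iyt}dy,\qquad g_\eta(\zeta)=\int_0^\infty\rho(t)e^{(1-\zeta)t}dt .
\]
Then $\rho$ is even and equals twice the autocorrelation of $\varphi$, so
\[
\int_0^\infty g_\eta(\zeta)\zeta^{-1/2}d\zeta=\sqrt\pi\,\mathcal Q(\varphi)\ge0 .
\]
For $x>0$, $g_\eta(1+x)$ is the Poisson integral of $W_\eta$. Thus $0\le g_\eta\le g$ on $(1,\infty)$, and $g_\eta\to g$ there as $\eta\to0$. The identity $g_\eta(1-x)=2W_\eta(ix)-g_\eta(1+x)$ shows that $g_\eta\to g$ boundedly on $[0,1)$. Hence $\int_0^\infty g(\zeta)\zeta^{-1/2}d\zeta\ge0$.

For strictness, choose $\eta>0$ with $(1+\eta)T<T_*$. Since $g$ is real and $g\not\equiv0$, we have $g(2)>0$. Harnack's inequality gives $\Re g(\zeta)\ge\eta g(2)/|\zeta|^2$ on $\Re\zeta\ge1+\eta$. The entire function $g_0(\zeta)=(1-e^{-T\zeta/2})^2/\zeta^2$ has type $T$, is positive on $\mathbb R$, and is bounded by $4/|\zeta|^2$ on that half-plane. The first step therefore applies to $\zeta\mapsto\big(g-\frac14\eta g(2)g_0\big)((1+\eta)\zeta)$. It gives
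\[
\int_0^\infty g(\zeta)\zeta^{-1/2}d\zeta\ge\frac{\eta g(2)}4\int_0^\infty g_0(\zeta)\zeta^{-1/2}d\zeta>0 .
\]

\subsection{Bounds on $T_*$}

Let $k(t)=e^t/\sqrt t$. Then $k'(1)=e/2$ and $k''(t)=t^{-5/2}e^t(t^2-t+\frac34)\ge0.7\,t^{-5/2}$. We also have $1-\cos n\pi t\ge2n^2t^2$ for $0\le t\le1/n$. Two integrations by parts give, for $n\ge1$,
\[
(n\pi)^2\int_0^1k(t)\cos n\pi t\,dt\ge\int_0^1k''(t)(1-\cos n\pi t)\,dt-e\ge2.8\,n^{3/2}-e>0 .
\]
So the $2$-periodic extension of $k(|t|)$ from $[-1,1]$ has positive Fourier coefficients, and $T_*\ge1$.

For $\varphi(t)=2t/T-1$ on $(0,T)$, the value $\mathcal Q(\varphi)$ is a positive multiple of
\[
\int_0^1e^{Tt}t^{-1/2}(1-3t+2t^3)\,dt=\sum_{n\ge0}\frac{T^n}{n!}\,\frac{3(\frac12-n)}{(n+\frac12)(n+\frac32)(n+\frac72)} .
\]
The first term is $4/7<0.5715$, and all later terms are negative. For $T=2.1$, the terms with $1\le n\le7$ sum to less than $-0.572$. Hence $T_*<2.1$.

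\end{document}
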